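# A SHORT CONVERGENCE PROOF FOR A PROXIMAL METHOD FOR NONCONVEX EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof, directly from the definitions, of the convergence theorem of Bounkhel and Al-Senan for equilibrium problems on uniformly $r$-prox-regular sets. Under the hypotheses of that theorem the whole sequence of iterates converges. When $r<+\infty$, the same computation gives linear convergence and needs neither the compactness nor the semicontinuity hypothesis.

*Key words and phrases:* Equilibrium problem, Proximal method, Uniform prox-regularity, Linear convergence.

## 1. INTRODUCTION

Minimization problems, variational inequalities and Nash games can all be treated as equilibrium problems. For a subset $C$ of a real Hilbert space $H$ and a bifunction $F$ with $F(x,x)=0$ on $C$, the problem reads

$$\text{(EP)}\qquad \text{Find } \bar x\in C \text{ with } F(\bar x,y)\ge 0\quad \forall y\in C.$$

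For convex data, a standard tool is the proximal method of Martinet [8] and Rockafellar [12], adapted to (EP) in [6, 9]. For nonconvex data one fixes $\rho\geq 0$ and considers, as in [10], the problem

$$\text{(GEP)}\qquad \text{Find } \bar x\in C \text{ with } G(\bar x,y)\ge 0\quad \forall y\in C,\qquad G(x,y):=F(x,y)+\rho\|y-x\|^2 .$$

Given $M>0$ and step sizes $\lambda_k>0$, Bounkhel and Al-Senan [2] generate points $x_1,x_2,\dots\in C$ from a starting point $x_0$ by the rule

$$\text{(GSP)}\qquad \zeta_k:=\frac{x_{k-1}-x_k}{\lambda_{k-1}}\in \partial^pF(x_k,\cdot)(x_k)+N^p_C(x_k),\qquad \|\zeta_k\|\le M .$$

Their main result [2, Theorem 3.3] states that, under hypotheses (1)–(9) of Theorem 3.2 below, a subsequence of $\{x_k\}$ converges to a solution of (GEP). Later papers such as [1, 7] study other schemes, built on the auxiliary principle. The only proof of the theorem known to us is the original one. It converts proximal normals into subgradients of the distance function $d_C$ by a result of Bounkhel and Thibault [3], and estimates these subgradients by a second result of the same authors [4]. It then carries the curvature terms through the classical convergence argument.

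Our proof uses neither the distance function nor any quoted result. Adding the two inequalities that define the regularity of $C$ and of $F$ gives one inequality for $G$. Since $G$ is monotone, the theorem follows in a few lines in which no curvature term appears. Those lines are the classical Fejér argument of [8, 12], which also underlies [2, 9], and we claim no novelty for them.

The direct computation also retains a nonnegative term, with coefficient $(M-\|\zeta_k\|)/(2r)$, which is lost in [2]. When $r<+\infty$, and so for every nonconvex set covered by the theorem, this term shortens the argument further. Each step contracts the distance to the solution by a fixed factor, so compactness, subsequences and semicontinuity are not needed.

Section 2 contains the definitions. In Section 3 we prove the basic inequality (Proposition 3.1) and the full theorem (Theorem 3.2). We then treat the case $r<+\infty$ (Theorem 3.3), and show by an example that semicontinuity cannot be dropped when $r=+\infty$.

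## 2. PRELIMINARIES

Let $f$ be an extended real valued function which is finite at $x$. A vector $\xi$ belongs to the *proximal subdifferential* $\partial^pf(x)$ if, for some $\tau>0$ and all $y$ near $x$,
$$\langle \xi,y-x\rangle\le f(y)-f(x)+\tau\|y-x\|^2 .$$
The *proximal normal cone* $N_C^p(x)$ is the proximal subdifferential at $x$ of the indicator function of $C$.

**Definition 2.1** (see [5, 11]). Let $0<r\le+\infty$, with $1/r=0$ if $r=+\infty$. A closed set $C$ is *uniformly $r$-prox-regular* if
$$\langle \nu,y-x\rangle\le \frac{\|\nu\|}{2r}\|y-x\|^2\qquad \forall x,y\in C,\ \forall \nu\in N_C^p(x). \tag{2.1}$$

The value $r=+\infty$ corresponds to convex sets.

**Definition 2.2** (see [2]). Let $\beta\ge0$. A lower semicontinuous function $f$ is *$\beta$-uniformly regular over $C$* if it is finite on an open set $O\supset C$ and
$$\langle \xi,y-x\rangle\le f(y)-f(x)+\beta\|y-x\|^2\qquad \forall x,y\in O,\ \forall \xi\in\partial^pf(x). \tag{2.2}$$

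Accordingly, each function $F(x,\cdot)$, $x\in C$, is defined on an open set containing $C$, and Lipschitz conditions on it refer to that open set. This is also the sense in which they are used in [2].

## 3. MAIN RESULTS

In this section $C\subset H$ is closed, $F(x,x)=0$ for all $x\in C$, and $\{x_k\}$, $\{\zeta_k\}$ satisfy (GSP). We begin with a sharper form of [2, Proposition 3.2].

**Proposition 3.1.** *Suppose that $C$ is uniformly $r$-prox-regular, that each $F(x,\cdot)$, $x\in C$, is $\gamma$-Lipschitz and $\beta$-uniformly regular over $C$, and that $\rho\ge\beta+\frac{\gamma+M}{2r}$. Then, for all $k\ge1$ and $y\in C$,*
$$\langle \zeta_k,y-x_k\rangle\ \le\ G(x_k,y)-\frac{M-\|\zeta_k\|}{2r}\|y-x_k\|^2\ \le\ G(x_k,y). \tag{3.1}$$

*Proof.* Write $\zeta_k=\xi+\nu$ with $\xi\in\partial^pF(x_k,\cdot)(x_k)$ and $\nu\in N_C^p(x_k)$. For small $t>0$, testing (2.2) at $x_k+t\xi$ gives $t\|\xi\|^2\le \gamma t\|\xi\|+\beta t^2\|\xi\|^2$. Hence $\|\xi\|\le\gamma$, and so $\|\nu\|\le\gamma+\|\zeta_k\|$. Adding (2.1) and (2.2), we get
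$$\langle \zeta_k,y-x_k\rangle\le F(x_k,y)+\Big(\beta+\frac{\gamma+\|\zeta_k\|}{2r}\Big)\|y-x_k\|^2 .$$
The bound on $\rho$ and $\|\zeta_k\|\le M$ now give (3.1). □

The next statement is [2, Theorem 3.3], with the same hypotheses and with the whole sequence in place of a subsequence.

**Theorem 3.2.** *Suppose that:*

1. *$C$ is uniformly $r$-prox-regular, where $0<r\le+\infty$;*
2. *the intersection of $C$ with each closed ball centered at $0$ is compact;*
3. *(GEP) has a solution;*
4. *$F(x,y)+F(y,x)\le-\sigma\|x-y\|^2$ for all $x,y\in C$;*
5. *$F(\cdot,y)$ is upper semicontinuous on $C$ for each $y\in C$;*
6. *$F(x,\cdot)$ is $\beta$-uniformly regular over $C$ for each $x\in C$;*
7. *$F(x,\cdot)$ is $\gamma$-Lipschitz for each $x\in C$;*
8. *$\lambda_k\ge\lambda>0$ for all $k$;*
9. *$\beta+\frac{\gamma+M}{2r}\le\rho\le\frac{\sigma}{2}$.*

*Then $\{x_k\}$ converges in norm to a solution of (GEP).*

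*Proof.* Let $\bar x$ be any solution. By (4) and (9),
$$G(x_k,\bar x)\le-G(\bar x,x_k)\le0, \tag{3.2}$$
so $\langle\zeta_k,x_k-\bar x\rangle\ge0$ by (3.1). Squaring $x_{k-1}-\bar x=(x_k-\bar x)+\lambda_{k-1}\zeta_k$ and using (8), we obtain
$$\|x_k-\bar x\|^2+\lambda^2\|\zeta_k\|^2\le\|x_{k-1}-\bar x\|^2 . \tag{3.3}$$
Thus $\{x_k\}$ is bounded and $\sum_k\|\zeta_k\|^2<\infty$. By (2), a subsequence $\{x_{k_n}\}$ converges to some $\tilde x\in C$. For each $y\in C$, (5) and (3.1) give
$$G(\tilde x,y)\ge\limsup_{n\to\infty} G(x_{k_n},y)\ge\lim_{n\to\infty}\langle\zeta_{k_n},y-x_{k_n}\rangle=0 .$$
So $\tilde x$ solves (GEP). By (3.3) with $\bar x=\tilde x$, the sequence $\|x_k-\tilde x\|$ is nonincreasing, and therefore $x_k\to\tilde x$. □

This finishes the proof of the theorem of [2]. For finite $r$, everything after (3.3) can be replaced by one application of the Cauchy–Schwarz inequality.

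**Theorem 3.3.** *Let $r<+\infty$, and assume the hypotheses of Theorem 3.2 other than (2) and (5). Then (GEP) has exactly one solution $\bar x$, and for all $k\ge 0$*
$$\|x_k-\bar x\|\le(1+c^2)^{-k/2}\,\|x_0-\bar x\|,\qquad c:=\frac{\lambda M}{2r+\|x_0-\bar x\|}>0 .$$

*Proof.* Let $\bar x$ be any solution and put $d_k=\|x_k-\bar x\|$. Inequalities (3.1)–(3.3) were obtained without (2) and (5). By (3.1) and (3.2),
$$\frac{M-\|\zeta_k\|}{2r}\,d_k^2\le\langle\zeta_k,x_k-\bar x\rangle\le\|\zeta_k\|\,d_k .$$
Hence $Md_k\le(2r+d_k)\|\zeta_k\|$. Since $d_k\le d_0$ by (3.3), this gives $c\,d_k\le\lambda\|\zeta_k\|$, and (3.3) yields $(1+c^2)d_k^2\le d_{k-1}^2$. The estimate follows. Every solution is thus the limit of $\{x_k\}$, so there is only one. □

**Remark 3.4.**

(1) Deducing a linear rate from (3.3) and a bound $d_k\le \text{const}\cdot\|\zeta_k\|$ is an idea of Rockafellar [12, Theorem 2]. There the bound comes from an additional hypothesis. Here it follows from the hypotheses of [2] whenever $r<+\infty$, even if both inequalities in (9) are equalities.

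(2) For $r=+\infty$, hypothesis (5) cannot be omitted, so every proof of the full theorem has to use it. Let $C=[0,1]^2$ and $p=(1,0)$. Define $A:C\to\mathbb R^2$ by $A(p)=p$ and $A(s,t)=(0,t)$ for $(s,t)\ne p$. This map is monotone. That is clear on $C\setminus\{p\}$, and for $x=(s,t)\neq p$ we have
$$\langle A(p)-A(x),p-x\rangle=1-s+t^2\ge0 .$$
For $x\in C$ and $y\in(-1,2)^2$ put
$$F(x,y)=\langle A(x),y-x\rangle-\|y-x\|^2 .$$
Take $r=+\infty$, $\beta=\rho=M=\lambda_k=1$, $\sigma=2$ and $\gamma=7$. The origin solves (GEP), and all the hypotheses except (5) hold. The points $x_k=(1,2^{-k})$ satisfy (GSP) with $\zeta_k=A(x_k)$. Their limit $p$ is not a solution, because $G(p,0)=-1$.
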